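\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{myremark}{Remark}
\newcommand{\om}{\bm{\omega}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp limits on small area predictors with estimable mean squared error when measurement error and sampling error are correlated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area predictors are published together with estimates of their mean squared prediction error (MSPE). When a covariate comes from the same survey as the response, the usual functional measurement error predictor has an MSPE that is easy to estimate, but predictors that also shrink the covariate can be much more accurate. We determine how much of this accuracy is compatible with reliable MSPE estimation. We assume normal errors with known covariance matrices, and true covariates in a fixed ball that may be arbitrarily small. No predictor with a consistently estimable area-specific MSPE improves on the usual predictor in the limit, at any value of the covariate. With $n$ areas and a root-$n$ consistent MSPE estimator, the fraction of the cost of measurement error that can be recovered is asymptotically at most $(\pi^2/2)\log\log n/\log n$. Requiring second-order unbiasedness as well halves this bound. Explicit procedures with estimated parameters attain both constants if the design is nonsingular and the model variance and the cost of measurement error are bounded away from zero. Under the same conditions, if only the average MSPE of $m\le n/2$ areas must be estimated at the root-$n$ rate, a nonvanishing gain is possible exactly when $m$ is at least of order $\log n$.
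\end{abstract}

\section{Introduction}

A statistical agency that releases county estimates usually releases two numbers for each county: a predictor and an estimate of its mean squared prediction error (MSPE). Berg and Mosaferi (2021) construct both numbers for soil erosion in the Conservation Effects Assessment Project. Their covariate, water runoff, is estimated from the same sample as the response. They therefore work with an extension of the Fay and Herriot (1979) model in which the covariate has a measurement error that is correlated with the sampling error. The model is functional, meaning that the true covariates are fixed and unknown.

Their predictor, called ME-Cor, originates in Ybarra (2003) and reduces to that of Ybarra and Lohr (2008) when the errors are uncorrelated. It is the best weighted combination of the direct estimator and the regression on the observed covariate. Outside this class there are strong competitors. Bell et al.\ (2019) compare the functional predictor with the structural predictor, which shrinks the covariate and has a smaller MSPE in areas with typical covariate values. Datta et al.\ (2010) and Torkashvand et al.\ (2015) use improved estimators of the covariate in unit level functional models. Empirical Bayes methods with side information, such as those of Ghosh et al.\ (2025), target the average error over all areas.

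The second published number has its own standard. Since Prasad and Rao (1990), an MSPE estimator based on $n$ areas is expected to have bias $o(n^{-1})$, and the usual estimators have standard deviation $O(n^{-1/2})$. Difficulties arise when the MSPE depends on a fixed quantity that belongs to one area. The unbiased estimator of the design mean squared error (MSE) of the Fay-Herriot predictor is unstable (Rivest and Belmonte, 2000; Rao et al., 2018). In the work closest to ours, Leeb and P\"otscher (2006) show that the risks of several common shrinkage estimators cannot be estimated with uniform consistency. These results concern given predictors. They leave open whether a predictor can be designed to improve on ME-Cor and still have an estimable MSPE. Classical admissibility theory does not decide the matter, because ME-Cor can generally be improved by a fixed amount at every point of a bounded set of covariate values.

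We answer this question for all predictors, assuming normal errors, known error covariance matrices, and true covariates in a fixed ball. First, a predictor whose area-specific MSPE can be estimated consistently is asymptotically no better than ME-Cor at any point of the ball. Second, suppose that the MSPE estimator has bias $O(n^{-\gamma})$ and a polynomially small standard deviation. The gain over ME-Cor is then asymptotically at most
\begin{align}\label{main}
\frac{\pi^2}{4\gamma}\,\frac{\log\log n}{\log n}\,\Delta_i,
\end{align}
where $\Delta_i$ is the part of the MSPE that is due to measurement error. Third, for $0<\gamma\le1$, we construct a predictor and an MSPE estimator that attain (\ref{main}) with estimated model parameters. Fourth, we find the order of the best gain when only the average MSPE of $m\le n/2$ areas is estimated at the root-$n$ rate. The constructions require a nonsingular design, and they require the model variance and $\Delta_i$ to be bounded away from zero.

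The main step in the bounds is to average the MSPE against a \emph{signed} measure. The measure is supported in a short interval, but its marginal density is nonnegative and has very small Fisher information. The relation between average risk and Fisher information is due to Brown (1971), and Leeb and P\"otscher (2006) use contiguity to study risk estimation. Signed measures and Hermite polynomials are familiar tools in the estimation of functionals (Cai and Low, 2011). Our predictor is a correction of the tangent estimator that Levit (1980) and Bickel (1981) use for a bounded normal mean. The correction exploits the concentration of weighted polynomials on a finite interval (Mhaskar and Saff, 1984).

Section 2 defines the model, the proposed predictor, and its MSPE estimator. Section 3 describes the limits on the gain in efficiency, and Section 4 concludes. Appendix A derives a decomposition of the prediction error. Appendix B states the assumptions and theorems, which are proved in the supplement.

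\section{Model and Predictor}

For areas $i=1,\ldots,n$, the parameter of interest $\theta_i$ and the observations $(\bm W_i',Y_i)'$ satisfy
\begin{align}\label{model}
\theta_i=\beta_0+\bm x_i'\bm\beta_1+b_i,\qquad Y_i=\theta_i+e_i,\qquad \bm W_i=\bm x_i+\bm u_i .
\end{align}
The variables $b_i\sim N(0,\sigma_b^2)$ and $(\bm u_i',e_i)'\sim N(\bm0,\bm\Psi_i)$ are mutually independent, and
\[
\bm\Psi_i=\begin{pmatrix}\bm\Psi_{uui}&\bm\Psi_{uei}\\ \bm\Psi_{uei}'&\psi_{eei}\end{pmatrix}
\]
is known. Each $\bm x_i$ is a fixed, unknown point of a ball $\mathcal X\subset\mathbb R^p$ with center $\bm x_0$. We write $\om=(\beta_0,\bm\beta_1',\sigma_b^2)'$.

\subsection{Predictors with Known Model Parameters}

Let $v_i=Y_i-\beta_0-\bm\beta_1'\bm W_i$. Its variance is $\tau_i=\sigma_b^2+\bm\beta_1'\bm\Psi_{uui}\bm\beta_1+\psi_{eei}-2\bm\beta_1'\bm\Psi_{uei}$. With $\lambda_i=(\psi_{eei}-\bm\beta_1'\bm\Psi_{uei})/\tau_i$, the ME-Cor predictor and its MSPE are
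\[
\tilde\theta_i=Y_i-\lambda_iv_i,\qquad M_{1i}=\psi_{eei}-\lambda_i^2\tau_i .
\]
To describe its competitors, set $\bm a_i=(\bm\Psi_{uei}-\bm\Psi_{uui}\bm\beta_1)/\tau_i$ and
\[
\tilde{\bm x}_i=\bm W_i-\bm a_iv_i,\quad
\bm\Gamma_i=\bm\Psi_{uui}-\tau_i\bm a_i\bm a_i',\quad
\bm\kappa_i=\bm\Psi_{uei}-\tau_i\lambda_i\bm a_i,\quad
\Delta_i=\bm\kappa_i'\bm\Gamma_i^{-1}\bm\kappa_i .
\]
Let $\bm d_i=\bm\kappa_i/\sqrt{\Delta_i}$. If $\Delta_i=0$, let $\bm d_i$ be any vector with $\bm d_i'\bm\Gamma_i^{-1}\bm d_i=1$. Define
\[
Z_i=\bm d_i'\bm\Gamma_i^{-1}(\tilde{\bm x}_i-\bm x_0),\qquad t_i=\bm d_i'\bm\Gamma_i^{-1}(\bm x_i-\bm x_0).
\]
These quantities depend on $\om$, and we show the argument when it is needed. By Appendix A, $Z_i\sim N(t_i,1)$ is independent of $v_i$. Moreover, any predictor $\hat\theta_i=\tilde\theta_i+\delta_i$ with finite MSPE, where $\delta_i$ may use the data from all areas, satisfies
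\begin{align}\label{decomp}
E(\hat\theta_i-\theta_i)^2=M_{1i}+E\{\delta_i^2+2\sqrt{\Delta_i}\,\delta_i(Z_i-t_i)\}\ \ge\ M_{1i}-\Delta_i .
\end{align}
Equality in the last step requires knowledge of $t_i$ when $\Delta_i>0$. We call $\Delta_i$ the cost of measurement error.

\begin{myremark}
This cost can be most of the MSPE. Table 1 evaluates the formulas for the four configurations with equal $\bm\Psi_i$ in the simulations of Berg and Mosaferi (2021). In the second row ME-Cor barely improves on the direct estimator, although knowledge of $\bm x_i$ would remove 79\% of its MSPE.
\end{myremark}

\begin{table}[ht]
\centering
\caption{MSPE's with known $(\beta_0,\beta_1,\sigma_b^2)=(1,2,0.36)$.}
\begin{tabular}{ccccccc}
\hline
$\Var(u_i)$&$\Var(e_i)$&Correlation&Direct&ME-Cor&Known $x_i$&$\Delta_i/M_{1i}$\\
\hline
0.25&0.75&0.2&0.750&0.561&0.240&0.57\\
0.25&0.75&0.8&0.750&0.745&0.154&0.79\\
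0.75&0.25&0.2&0.250&0.248&0.144&0.42\\
0.75&0.25&0.8&0.250&0.162&0.072&0.56\\
\hline
\end{tabular}
\end{table}

For $\delta_i=\sqrt{\Delta_i}\,g(Z_i)$ with $g$ bounded and Lipschitz, the identity of Stein (1981) turns the MSPE in (\ref{decomp}) into $M_{1i}+\Delta_iE\{2g'(Z_i)+g(Z_i)^2\}$. We choose $g$ so that this expectation is negative and almost free of $t_i$.

Let $h_0,h_1,\ldots$ be the Hermite functions. They are orthonormal in $L^2(\mathbb R)$, and $h_j(z)$ is a polynomial of degree $j$ times $\exp(-z^2/2)$. For an integer $N\ge2$, put
\[
\epsilon=N^{-1/4},\qquad \ell=(1+\epsilon)\sqrt{2N},\qquad \alpha=\frac{(1-\epsilon)\pi}{\ell},\qquad B=\frac{\alpha^2}{\sin^2(\pi\epsilon/2)},
\]
\[
w(z)=\sum_{j=0}^Nh_j(z)\int_{|y|>\ell}h_j(y)\,dy,\qquad G_N=\alpha^2-B\|w\|_\infty .
\]
Let $g_N$ solve
\begin{align}\label{riccati}
2g_N'(z)+g_N(z)^2=-G_N+B\{I(|z|>\ell)-w(z)\},\qquad g_N(0)=0.
\end{align}
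Lemma 3 of the supplement shows that the solution exists on the whole line and that $G_N\sim\pi^2/(2N)$. The proposed predictor, as a function of $\om$, is
\begin{align}\label{pred}
\theta_i^*(\om)=\tilde\theta_i+\sqrt{\Delta_i}\,g_N(Z_i).
\end{align}
The term in braces in (\ref{riccati}) is orthogonal, under the standard normal law, to all polynomials of degree at most $N$. As a result, the MSPE of (\ref{pred}) is extremely close to $M_{1i}-G_N\Delta_i$ throughout $\mathcal X$.

\subsection{Estimation of Parameters}

We use moment estimators of the kind given by Berg and Mosaferi (2021), computed without the set $S$ of areas being predicted. For a single area, $S=\{i\}$. Let $\bm D_j=(1,\bm W_j',Y_j)'$ and $\bm T_j=\bm D_j\bm D_j'-\operatorname{diag}(0,\bm\Psi_j)$. Partition a symmetric matrix $\bm T$ of this size into a leading $(p+1)\times(p+1)$ block $\bm T_{11}$, a column $\bm T_{12}$, and a scalar $T_{22}$. Let $T_{00}$ be its upper left entry, and define
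\[
\mathcal E(\bm T)=\begin{pmatrix}\bm T_{11}^{-1}\bm T_{12}\\ (T_{22}-\bm T_{12}'\bm T_{11}^{-1}\bm T_{12})/T_{00}\end{pmatrix},
\qquad \hat{\om}=\mathcal E\Big(\sum_{j\notin S}\bm T_j\Big).
\]
If $\hat{\om}$ is undefined or falls outside the compact set $\Omega^+$ of Appendix B, we replace it with a fixed point of $\Omega^+$. The estimator $\hat{\om}^{(j)}$ is defined in the same way with area $j$ also omitted.

\subsection{Predictors with Estimated Parameters}

Our predictor is $\hat\theta_i=\theta_i^*(\hat{\om})$. For two parameter values $\om^*$ and $\om$, let
\begin{align*}
f_i(\om^*,\om)=\lambda_i(\om^*)^2\big[\sigma_b^2-\sigma_b^{*2}&+\{\beta_0-\beta_0^*+(\bm\beta_1-\bm\beta_1^*)'\bm W_i\}^2\\
&-(\bm\beta_1-\bm\beta_1^*)'\bm\Psi_{uui}(\bm\beta_1-\bm\beta_1^*)\big].
\end{align*}
We estimate the MSPE with a jackknife, in the spirit of Jiang et al.\ (2002):
\begin{align}\label{mspehat}
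\hat R=M_{1i}(\hat{\om})-G_N\Delta_i(\hat{\om})+\sum_{j\ne i}f_i(\hat{\om}^{(j)},\hat{\om}).
\end{align}
To obtain bias $o(n^{-\gamma})$ for a given $0<\gamma\le1$, we take, for large $n$,
\begin{align}\label{choiceN}
N=\Big\lceil 2\gamma\{1+(\log\log n)^{-1/2}\}\frac{\log n}{\log\log n}\Big\rceil .
\end{align}

\begin{myremark}
With $g_N$ and $G_N$ replaced by zero, (\ref{mspehat}) estimates the MSPE of the ME-Cor predictor $\tilde\theta_i(\hat{\om})$ with bias $O(n^{-3/2})$. Berg and Mosaferi (2021) remove a cross-product term from the MSPE by assuming that the parameter estimator is independent of $e_i$ given $v_i$. The estimator (\ref{mspehat}) accounts for that term.
\end{myremark}

\section{Limits on the Gain in Efficiency}

For a set $S$ of $m$ areas, let $R=m^{-1}\sum_{i\in S}E(\hat\theta_i-\theta_i)^2$. Let $\bar M_1$ and $\bar\Delta$ be the averages of $M_{1i}$ and $\Delta_i$ over $S$. We call $\bar M_1-R$ the gain. We say that $\hat R$ is root-$n$ consistent if $E(\hat R-R)^2=O(n^{-1})$ uniformly in the covariates of the areas in $S$.

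\subsection{A Single Area}

Theorem 1 of Appendix B states that consistent estimation of $R$, at each $\bm x_i\in\mathcal X$, forces $\liminf R\ge M_{1i}$ at each $\bm x_i\in\mathcal X$. Thus ME-Cor is asymptotically best among all predictors with an estimable MSPE. The comparison is pointwise, and a competitor may use the true $\om$ and the true covariates of all other areas.

Theorem 2 is a finite sample inequality that bounds the gain in terms of the bias and standard deviation of $\hat R$. It yields the bound (\ref{main}), and Theorem 3 states that the procedure of Section 2.3 attains it. Under the assumptions of Theorem 3, the largest gain is therefore asymptotic to
\begin{align*}
&\frac{\pi^2}{2}\,\frac{\log\log n}{\log n}\,\Delta_i&&\text{if $\hat R$ is root-$n$ consistent},\\
&\frac{\pi^2}{4}\,\frac{\log\log n}{\log n}\,\Delta_i&&\text{if $\hat R$ also has bias $o(n^{-1})$, uniformly on $\mathcal X$}.
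\end{align*}
The constants do not depend on $p$ or on the radius of $\mathcal X$. The gains vanish, but they are far larger than the terms of order $n^{-1}$ that arise from estimating $\om$.

\subsection{Groups of Areas}

An agency may report only an average MSPE for a group of areas. Theorem 4 states, under the same assumptions, that the largest gain compatible with root-$n$ consistent estimation of this average has order
\begin{align}\label{rate}
r_{n,m}=\min\Big\{1,\ \frac{m}{\log n}\log\Big(2+\frac{\log n}{m}\Big)\Big\},\qquad 1\le m\le n/2 .
\end{align}
Averaging unbiased area-specific estimators typically gives an error of order $m^{-1/2}$, which suggests that groups of order $n$ are needed. By (\ref{rate}), groups of order $\log n$ are necessary and sufficient for a nonvanishing gain when the predictor is designed for the purpose.

\subsection{Design MSE and Unspecified Means}

The argument for Theorem 1 also applies when the mean of $\theta_i$ is a free parameter. Corollary 1 states that a predictor with a consistently estimable MSE is then asymptotically no better than the \emph{direct} estimator. With $\sigma_b^2=0$, this is a statement about the design MSE under normal sampling errors. The inconsistency behind the difficulties in Rao et al.\ (2018) is therefore shared by every predictor that retains a gain over the direct estimator.

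\begin{myremark}
Rao and Rao (2026) list conditional MSE estimation for the observed best predictor, under a misspecified mean, as an open problem. They expect that it needs further assumptions on the true model. Corollary 1 shows that such assumptions are unavoidable if the MSE estimator is to be consistent and the predictor is to keep a gain over the direct estimator.
\end{myremark}

\section{Discussion}

The results give a reason to prefer the functional predictor that does not rest on linearity, unbiasedness, or a worst case over unbounded covariates. Under model (\ref{model}), a nonvanishing improvement on ME-Cor rules out consistent estimation of the area-specific MSPE. The requirements placed on the MSPE estimator determine the exact size of the vanishing improvement that remains.

The results have limitations. The proofs use normality and known $\bm\Psi_i$. The remainder terms depend on the radius of $\mathcal X$, and $\log\log n/\log n$ decreases slowly, so we do not claim that (\ref{main}) is a good numerical approximation for a few hundred areas. We have not studied the proposed predictor by simulation. For groups of areas we determine the order of the gain but not the constant.

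\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bell, W. R., Chung, H. C., Datta, G. S. and Franco, C. (2019). Measurement error in small area estimation: functional versus structural versus na\"ive models. \emph{Survey Methodology} 45, 61--80.
\item Berg, E. and Mosaferi, S. (2021). An application of a small area procedure with correlation between measurement error and sampling error to the Conservation Effects Assessment Project. arXiv:2110.10272.
\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
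\item Datta, G. S., Rao, J. N. K. and Torabi, M. (2010). Pseudo-empirical Bayes estimation of small area means under a nested error linear regression model with functional measurement errors. \emph{J. Statist. Plann. Inference} 140, 2952--2962.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. \emph{J. Amer. Statist. Assoc.} 74, 269--277.
\item Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyv\"arinen's score matching. arXiv:2502.20123.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with M-estimation. \emph{Ann. Statist.} 30, 1782--1810.
\item Leeb, H. and P\"otscher, B. M. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. \emph{Econometric Theory} 22, 69--97.
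\item Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 552--568.
\item Mhaskar, H. N. and Saff, E. B. (1984). Extremal problems for polynomials with exponential weights. \emph{Trans. Amer. Math. Soc.} 285, 203--234.
\item Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.} 85, 163--171.
\item Rao, J. N. K. and Rao, J. S. (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.
\item Rao, J. N. K., Rubin-Bleuer, S. and Estevao, V. M. (2018). Measuring uncertainty associated with model-based small area estimators. \emph{Survey Methodology} 44, 151--166.
\item Rivest, L.-P. and Belmonte, E. (2000). A conditional mean squared error of small area estimators. \emph{Survey Methodology} 26, 67--78.
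\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Torkashvand, E., Jafari Jozani, M. and Torabi, M. (2015). Pseudo-empirical Bayes estimation of small area means based on James-Stein estimation in linear regression models with functional measurement error. \emph{Canad. J. Statist.} 43, 265--287.
\item Ybarra, L. M. R. (2003). \emph{Small Area Estimation Using Data from Multiple Surveys}. Ph.D. thesis, Arizona State University.
\item Ybarra, L. M. R. and Lohr, S. L. (2008). Small area estimation when auxiliary information is measured with error. \emph{Biometrika} 95, 919--931.
\end{description}}

\section*{Appendix A: Decomposition of the Prediction Error}

We omit the index $i$. Since $v=b+e-\bm\beta_1'\bm u$, we have $E(e\mid v)=\lambda v$ and $E(\bm u\mid v)=\bm av$. The residuals $\tilde\theta-\theta=e-\lambda v$ and $\tilde{\bm x}-\bm x=\bm u-\bm av$ are jointly normal and independent of $v$. Their variances are $M_1$ and $\bm\Gamma$, and their covariance is $\bm\kappa$. The matrix $\bm\Gamma$ is positive definite when $\bm\Psi$ is, because $(\bm u',v)'$ is then nondegenerate. Regressing the first residual on the second gives
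\begin{align}\label{rep}
\tilde\theta-\theta=\bm\kappa'\bm\Gamma^{-1}(\tilde{\bm x}-\bm x)+\xi=\sqrt\Delta\,(Z-t)+\xi ,
\end{align}
where $\xi\sim N(0,M_1-\Delta)$ is independent of $(\tilde{\bm x},v)$. The pair $(\tilde{\bm x},v)$ is an invertible transformation of $(\bm W,Y)$. Hence $\xi$ is independent of all the data, and (\ref{decomp}) follows.

We use two further consequences, with $\om$ and the covariates outside $S$ held fixed.

\begin{itemize}
\item[(F1)] Suppose $\bm x_i=\bm x_0+t_i\bm d_i$ for $i\in S$. Then $\tilde{\bm x}_i-\bm x_0-Z_i\bm d_i$ has mean zero and is uncorrelated with $Z_i$. The data are thus equivalent to $(\bm Z,O)$, where $\bm Z=(Z_i)_{i\in S}\sim N(\bm t,\bm I_m)$, and $O$ is independent of $\bm Z$ and has a law free of $\bm t$.
\item[(F2)] The likelihood ratio between two values $(\bm x_i)_{i\in S}$ and $(\bm x_i^*)_{i\in S}$ has second moment $\exp\{\sum_{i\in S}(\bm x_i-\bm x_i^*)'\bm\Gamma_i^{-1}(\bm x_i-\bm x_i^*)\}$ under the law in its denominator, whatever the value of $n$.
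\end{itemize}

\section*{Appendix B: Statistical Properties of Predictors and MSPE Estimators}

We work under model (\ref{model}) with $p$ fixed. The bounds on the gain use A.1 and A.2. The constructions also use A.3 and A.4.
\begin{itemize}
\item[A.1] The known matrices $\bm\Psi_1,\bm\Psi_2,\ldots$ have eigenvalues in $[c_0^{-1},c_0]$.
\item[A.2] Each $\bm x_j$ lies in a known closed ball $\mathcal X$ of radius $r_0>0$, and $\om$ lies in a compact set $\Omega\subset\mathbb R^{p+1}\times[0,\infty)$.
\item[A.3] $m\le n/2$, and the smallest eigenvalue of $(n-m)^{-1}\sum_{j\notin S}(1,\bm x_j')'(1,\bm x_j')$ is at least $c_1>0$.
\item[A.4] $\Omega$ is in the interior of a known compact set $\Omega^+\subset\mathbb R^{p+1}\times(0,\infty)$, and $\Delta_i\ge\Delta_->0$ on $\Omega^+$ for $i\in S$.
\end{itemize}
Assumption A.3 places no restriction on the covariates in $S$. The symbols $C$ and $c$ denote positive constants that depend only on the constants and sets in the assumptions in force. They may change from line to line.

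In Theorems 1, 2 and 4(a), $\om$ and $(\bm x_j)_{j\notin S}$ are held fixed while $\bm x_S=(\bm x_i)_{i\in S}$ ranges over $\mathcal X^m$. The predictors and $\hat R$ are arbitrary functions of the data and of the fixed quantities. We require only that $R=R(\bm x_S)$ be finite on $\mathcal X^m$.

\medskip\noindent
{\it Theorem 1:} Assume A.1 and A.2, and let $S=\{i\}$ be fixed. Suppose that $\hat R_n-R_n(\bm x_i)\to0$ in probability for each $\bm x_i\in\mathcal X$. Then $\liminf_{n\to\infty}R_n(\bm x_i)\ge M_{1i}$ for each $\bm x_i\in\mathcal X$.

\medskip\noindent
{\it Corollary 1:} Assume A.1, and replace the linking model in (\ref{model}) with $\theta_j=\theta_j^0+b_j$, where $\sigma_b^2\ge0$ and $p=0$ is allowed. Let $(\bm x_i',\theta_i^0)'$ range over a ball of positive radius in $\mathbb R^{p+1}$, with all other parameters fixed. Suppose that at each point of the ball the MSE $R_n$ of a predictor of $\theta_i$ is finite and $\hat R_n-R_n\to0$ in probability. Then $\liminf R_n\ge\psi_{eei}$ at each point of the ball.

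\medskip\noindent
{\it Theorem 2:} Assume A.1 and A.2. Suppose that $|E\hat R-R|\le\eta$ and $\Var(\hat R)\le s^2$ on $\mathcal X^m$. Then, for every even $k\ge2$ and every $\bm x_S\in\mathcal X^m$,
\begin{align}\label{finite}
\bar M_1-R(\bm x_S)\le\frac{\pi^2}{4k}\Big(1+\frac Ck\Big)\bar\Delta+(Ck)^{km}\eta+C^{km}s .
\end{align}
In particular, let $S=\{i\}$, $\eta=O(n^{-\gamma})$ and $s=O(n^{-\gamma_0})$ for some $\gamma,\gamma_0>0$. Then
\[
\sup_{\bm x_i\in\mathcal X}\{M_{1i}-R(\bm x_i)\}\le\Big\{\frac{\pi^2}{4\gamma}\Delta_i+o(1)\Big\}\frac{\log\log n}{\log n}.
\]

\medskip\noindent
{\it Theorem 3:} Assume A.1--A.4 with $S=\{i\}$, and fix $0<\gamma\le1$. Let $\hat\theta_i=\theta_i^*(\hat{\om})$, and define $\hat R$ and $N$ by (\ref{mspehat}) and (\ref{choiceN}). Uniformly over the areas, parameters and covariates allowed by the assumptions,
\[
M_{1i}-R=\{1+o(1)\}\frac{\pi^2}{4\gamma}\frac{\log\log n}{\log n}\Delta_i,\qquad E\hat R-R=o(n^{-\gamma}),\qquad \Var(\hat R)=O(n^{-1}).
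\]
If $g_N$ and $G_N$ are replaced by zero, then $R=M_{1i}+O(n^{-1})$, $E\hat R-R=O(n^{-3/2})$ and $\Var(\hat R)=O(n^{-1})$.

\medskip\noindent
{\it Theorem 4:} Let $r_{n,m}$ be given by (\ref{rate}).
\begin{itemize}
\item[(a)] Assume A.1 and A.2. If $E(\hat R-R)^2\le A_0^2/n$ on $\mathcal X^m$, then $\bar M_1-R\le C(1+A_0)r_{n,m}$ on $\mathcal X^m$.
\item[(b)] Assume A.1--A.4 and $n\ge C$. There are predictors and an estimator $\hat R$, which do not use $\om$ or the true covariates, such that $E(\hat R-R)^2\le C/n$ and $\bar M_1-R\ge c\,r_{n,m}$ for all allowed parameters and covariates.
\end{itemize}

\noindent{\it Proofs:} See the supplement.

\newpage
\begin{center}\large Supplement\end{center}

\section*{Proofs}

Let $\phi$ and $\phi_m$ be the standard normal densities on $\mathbb R$ and $\mathbb R^m$. Let $H_j$ be the monic Hermite polynomials for the weight $\phi$, so that the $H_j/\sqrt{j!}$ are orthonormal. The classical facts about these polynomials that we quote are in Szeg\H{o} (1975). By compactness, the eigenvalues of $\bm\Gamma_i$ lie in $[c,c_0]$. Therefore $|t_i|\le K_1$ on $\mathcal X$ for a constant $K_1\ge1$, and the second moment in (F2) is at most $C^m$. Also $|\bm d_i|^2\le c_0$, so $\bm x_0+t\bm d_i\in\mathcal X$ whenever $|t|\le K:=\min(1,r_0/\sqrt{c_0})$.

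\subsection*{Proof of Theorem 1}

{\it Lemma 1:} For every sufficiently large even $k$, there are a signed measure $\mu$ with finite support in $[-K,K]$ and a smooth real function $U$ such that
\[
\int\phi(z-t)\,\mu(dt)=U(z)^2,\qquad \mu(\mathbb R)=\int U^2=1,
\]
\[
I_k:=4\int U'^2\le\frac{\pi^2}{4k}\Big(1+\frac Ck\Big),\qquad \|\mu\|\le(Ck)^k,\qquad \int U^4/\phi\le C^k .
\]
Here $\|\mu\|$ is the total variation norm.

\medskip\noindent
{\it Proof:} In this proof $y$ is standard normal.

\emph{Step 1: a polynomial.} Let $y_1$ be the smallest positive zero of $H_{k+2}$. The function $H_{k+2}(y)\exp(-y^2/4)$ is even, is nonzero at the origin, and solves $f''+(k+5/2-y^2/4)f=0$. Sturm comparison with $\cos(\sqrt{k+2}\,y)$ gives $y_1^2\le\pi^2/\{4(k+2)\}$.

Let $P$ be the multiple of $H_{k+2}(y)/(y^2-y_1^2)$ with $EP^2=1$. It is an even polynomial of degree $k$. Gauss quadrature at the zeros of $H_{k+2}$ is exact up to degree $2k+3$, and $P$ vanishes at all nodes except $\pm y_1$. The three-term recurrence gives $E(y^2f^2)\le4(d+1)Ef^2$ for a polynomial $f$ of degree $d$. Hence
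\begin{align}\label{Pmom}
E(y^2P^2)=y_1^2,\qquad E(y^4P^2)\le4(k+2)y_1^2\le\pi^2 .
\end{align}
Put $A=2k/K$ and write $P(y)=\sum_lp_ly^l$. The coefficient of $y^{j-2l}$ in $H_j$ has absolute value $j!/\{2^ll!(j-2l)!\}\le(j^2/2)^l/l!$. The coefficients of $P$ in the basis $H_j/\sqrt{j!}$ are at most one in absolute value. Therefore
\[
L:=\sum_l|p_l|A^l\le\sum_{j\le k}\frac{A^j}{\sqrt{j!}}\exp\Big(\frac{j^2}{2A^2}\Big)\le\frac{2(k+1)A^k}{\sqrt{k!}}\le(Ck)^{k/2}.
\]

\emph{Step 2: a trigonometric polynomial.} Define
\[
P_A(y)=P\{A\sin(y/A)\}=\sum_{|l|\le k}\rho_l\exp(\mathrm{i}ly/A).
\]
Since $P_A$ is real and even, the $\rho_l$ are real. Also $|P_A|\le\sum|\rho_l|\le L$.

On $|y|\le A$, substitute $z=A\sin(y/A)$. There $\phi(y)\le\phi(z)$ and $y^2\,dy/dz\le z^2(1+Cz^2/A^2)$. The region $|y|>A$ contributes at most $CL^2\exp(-A^2/4)\le Ck^{-2}$ to $E(y^2P_A^2)$. By (\ref{Pmom}),
\[
E(y^2P_A^2)\le y_1^2+Ck^{-2}.
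\]
For $|z|\le1$ we have $dy/dz\ge1$ and $\phi(y)\ge(1-Ck^{-2})\phi(z)$. Since $E\{P^2I(|y|>1)\}\le y_1^2$,
\[
EP_A^2\ge(1-Ck^{-2})(1-y_1^2)\ge1-C/k .
\]

\emph{Step 3: the measure.} Set
\[
U(z)=(EP_A^2)^{-1/2}\sum_{|l|\le k}\rho_l\,\phi^{1/2}(z+2l/A).
\]
At frequency $y/2$, the squared modulus of the Fourier transform of $U$ is proportional to $\phi(y)P_A(y)^2$. Plancherel's identity gives $\int U^2=1$ and $I_k=E(y^2P_A^2)/EP_A^2$, which satisfies the stated bound. All shifts $2l/A$ lie in $[-K,K]$, and
\[
\phi^{1/2}(z-t)\,\phi^{1/2}(z-t^*)=\exp\{-(t-t^*)^2/8\}\,\phi\{z-(t+t^*)/2\}.
\]
Expanding $U^2$ thus produces $\mu$, with $\|\mu\|\le L^2/EP_A^2\le(Ck)^k$. Integration over $z$ gives $\mu(\mathbb R)=1$.

\emph{Step 4: the fourth moment.} Write $Q=U/\phi^{1/2}=\sum_jq_jH_j/\sqrt{j!}$. Then $\sum q_j^2=1$. Also $Q(z)=(EP_A^2)^{-1/2}\sum_l\rho_l\exp(-lz/A-l^2/A^2)$. The expansion $\exp(tz-t^2/2)=\sum t^jH_j(z)/j!$ gives $|q_j|\le2L/\sqrt{j!}$ for large $k$. By hypercontractivity (Janson, 1997, Chapter 5), the $L^4(\phi)$ norm of $H_j/\sqrt{j!}$ is at most $3^{j/2}$. Hence
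\[
\Big(\int U^4/\phi\Big)^{1/4}=(EQ^4)^{1/4}\le\sum_{j\le k}3^{j/2}+\frac{2L}{\sqrt{k!}}\sum_{j>k}\frac{3^{j/2}}{\sqrt{(j-k)!}}\le C^k .\qquad\square
\]

We now average the MSPE against the product measure $\mu^m$, placed on the points $\bm x_i=\bm x_0+t_i\bm d_i$, $i\in S$. With $F(\bm z)=\prod_{i\in S}U(z_i)$,
\[
\int\phi_m(\bm z-\bm t)\,\mu^m(d\bm t)=F^2,\qquad \int(z_i-t_i)\phi_m(\bm z-\bm t)\,\mu^m(d\bm t)=-2F\,\partial_iF .
\]
By (\ref{decomp}) and (F1),
\begin{align*}
\int\{E(\hat\theta_i-\theta_i)^2-M_{1i}\}\,d\mu^m
&=E_O\int\{\delta_i^2F^2-4\sqrt{\Delta_i}\,\delta_iF\,\partial_iF\}\,d\bm z\\
&\ge-4\Delta_i\int(\partial_iF)^2\,d\bm z=-\Delta_iI_k .
\end{align*}
The interchange is valid because $\mu^m$ has finite support and the MSPE is finite there. Averaging over $S$ gives
\begin{align}\label{key}
\int R\,d\mu^m\ge\bar M_1-\bar\Delta I_k .
\end{align}

Now let $m=1$ and $\bm x,\bm x^*\in\mathcal X$. By (F2) and the Cauchy-Schwarz inequality, events whose probabilities tend to zero under $\bm x$ also have probabilities tending to zero under $\bm x^*$. Under $\bm x^*$, therefore, both $\hat R_n-R_n(\bm x)$ and $\hat R_n-R_n(\bm x^*)$ tend to zero in probability. Thus $R_n(\bm x)-R_n(\bm x^*)\to0$. For fixed $k$, the measure $\mu$ has finite support and total mass one, so $R_n(\bm x)-\int R_n\,d\mu\to0$. By (\ref{key}), $\liminf R_n(\bm x)\ge M_{1i}-\Delta_iI_k$. Letting $k\to\infty$ proves Theorem 1.

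\medskip\noindent
{\it Proof of Corollary 1:} In Appendix A, replace $\bm x_i$, $\tilde{\bm x}_i$ and $\tilde\theta_i$ with $(\bm x_i',\theta_i^0)'$, $(\bm W_i',Y_i)'$ and $Y_i$. Let $\bm\Gamma_i$ be the covariance matrix of $(\bm W_i',Y_i)'$, and let $\bm\kappa_i$ be the last column of $\bm\Psi_i$. Regression of $Y_i-\theta_i=e_i$ on $(\bm W_i',Y_i)'$ gives (\ref{rep}) with $M_{1i}=\psi_{eei}$, and (F1) and (F2) hold as before. The proof of Theorem 1 uses no other property of the model. \hfill$\square$

\subsection*{Proof of Theorem 2}

By (\ref{decomp}) the gain never exceeds $\bar\Delta$. After enlarging $C$, we may therefore assume that $k$ is large enough for Lemma 1. Let $e_R(\bm x_S)=E\hat R$. Let $E_0$ denote expectation when $\bm x_i=\bm x_0$ for all $i\in S$, and put $R_0=E_0\hat R$. By (F2) and the Cauchy-Schwarz inequality, $|e_R(\bm x_S)-R_0|\le C^ms$ on $\mathcal X^m$. By (F1) and Lemma 1,
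\[
\Big|\int e_R\,d\mu^m-R_0\Big|=\Big|E_0\Big\{(\hat R-R_0)\prod_{i\in S}\frac{U(Z_i)^2}{\phi(Z_i)}\Big\}\Big|\le s\Big(\int U^4/\phi\Big)^{m/2}\le C^{km}s .
\]
Since $|e_R-R|\le\eta$, it follows that
\[
R(\bm x_S)\ge\int R\,d\mu^m-(1+\|\mu\|^m)\eta-C^{km}s .
\]
Together with (\ref{key}), this proves (\ref{finite}).

For the second statement, fix $0<\gamma_1<\gamma$ and let $k$ be an even integer nearest to $\gamma_1\log n/\log\log n$. Then $(Ck)^k=n^{\gamma_1+o(1)}$ and $C^k=n^{o(1)}$. The last two terms of (\ref{finite}) are thus bounded by a negative power of $n$. Letting $\gamma_1\uparrow\gamma$ completes the proof.

\subsection*{Proof of Theorem 3}

We state the next lemma in $m$ dimensions for later use. For a multi-index $\bm j$, let $h_{\bm j}(\bm z)=\prod_ih_{j_i}(z_i)$. For a function $V$ of polynomial growth, let
\[
\Pi_NV=\sum_{|\bm j|\le N}h_{\bm j}\int Vh_{\bm j},\qquad \mathcal K_N=\sum_{|\bm j|\le N}h_{\bm j}^2 .
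\]
The norm $\|\cdot\|_2$ refers to Lebesgue measure.

\medskip\noindent
{\it Lemma 2:} Let $w=\Pi_NV$, and let $E_{\bm t}$ denote expectation for $\bm Z\sim N(\bm t,\bm I_m)$. Then, for every $\zeta>0$,
\begin{gather}
\{E_{\bm t}(V-w)(\bm Z)\}^2\le E_{\bm0}\{(V-w)(\bm Z)^2\}\sum_{j>N}|\bm t|^{2j}/j!,\label{flat}\\
|w|\le\mathcal K_N^{1/2}\|w\|_2,\qquad \|w\|_2\le\int|V|\,\mathcal K_N^{1/2},\label{wbound}\\
\mathcal K_N(\bm z)\le[\pi\{1-\exp(-4\zeta)\}]^{-m/2}\exp(2\zeta N-|\bm z|^2\tanh\zeta).\label{mehler}
\end{gather}

\noindent
{\it Proof:} The $h_{\bm j}$ with $|\bm j|\le N$ span the products of $\phi_m$ with polynomials of degree at most $N$. Hence $V-w$ is orthogonal to these polynomials in $L^2(\phi_m)$. In the Hermite expansion of the likelihood ratio $\exp(\bm t'\bm z-|\bm t|^2/2)$, the part of degree $j$ has squared norm $|\bm t|^{2j}/j!$. This gives (\ref{flat}). The bounds (\ref{wbound}) follow from the Cauchy-Schwarz and Minkowski inequalities. Mehler's formula states that
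\[
\sum_{\bm j}\exp(-2\zeta|\bm j|)h_{\bm j}(\bm z)^2=[\pi\{1-\exp(-4\zeta)\}]^{-m/2}\exp(-|\bm z|^2\tanh\zeta),
\]
which implies (\ref{mehler}). \hfill$\square$

\medskip\noindent
{\it Lemma 3:} Equation (\ref{riccati}) has a Lipschitz solution on $\mathbb R$. As $N\to\infty$, $\|g_N\|_\infty=O(N^{-1/4})$, $G_N\sim\pi^2/(2N)$, and
\[
\sup_{|t|\le K_1}\big|E_t\{2g_N'(Z)+g_N(Z)^2\}+G_N\big|\le C^N/\sqrt{N!}.
\]

\noindent
{\it Proof:} Take $m=1$ and $V(z)=I(|z|>\ell)$, so that $w=\Pi_NV$ is the even function of Section 2.1. With $\zeta=1/N$, (\ref{mehler}) gives $\mathcal K_N\le C\sqrt N$. With $\zeta=\sqrt\epsilon$,
\[
(1+\epsilon)^2\tanh\zeta-\zeta\ge(1+2\epsilon)(\zeta-\zeta^3/3)-\zeta\ge\epsilon^{3/2},
\]
so (\ref{mehler}) gives $\int_{|z|>\ell}\mathcal K_N^{1/2}\le C\zeta^{-3/4}\exp(-N\epsilon^{3/2})$. By (\ref{wbound}), $\|w\|_\infty\le CN\exp(-N^{5/8})$. Also $B\le\alpha^2/\epsilon^2\le CN^{-1/2}$. Hence $G_N\sim\alpha^2\sim\pi^2/(2N)$.

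For $z\ge0$, let $g_-(z)=-\alpha\tan\{\alpha\min(z,\ell)/2\}$. Then $g_-\ge-\sqrt B$ and $2g_-'+g_-^2=-\alpha^2+BV$ for $z\ne\ell$. The right side of (\ref{riccati}) equals $-\alpha^2+BV+B(\|w\|_\infty-w)$. It lies between $2g_-'+g_-^2$ and $B(1+2\|w\|_\infty)$. The comparison theorem for scalar differential equations gives
\[
g_-(z)\le g_N(z)\le\{B(1+2\|w\|_\infty)\}^{1/2},\qquad z\ge0,
\]
as long as the solution exists. The solution thus exists for all $z\ge0$, and its odd extension solves (\ref{riccati}) on $\mathbb R$. It is $O(N^{-1/4})$, and its derivative is bounded by (\ref{riccati}). The last assertion follows from (\ref{riccati}) and (\ref{flat}). \hfill$\square$

\medskip\noindent
{\it Lemma 4:} Assume A.1--A.4. Then $E|\hat{\om}-\om|^2\le C/n$. Further, let $f$ be a function on $\Omega^+\times\Omega^+$ that vanishes on the diagonal. Suppose that $|f|\le L$, and that $f$ has continuous partial derivatives up to order three in the interior, all bounded by $L$. Then $J=\sum_{j\notin S}f(\hat{\om}^{(j)},\hat{\om})$ satisfies
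\[
|Ef(\hat{\om},\om)|\le CL/n,\qquad EJ^2\le CL^2/n^2,\qquad |EJ-Ef(\hat{\om},\om)|\le CLn^{-3/2}.
\]

\noindent
{\it Proof:} We may take $L=1$. Sums are over $j\notin S$. Let $n_1=n-m$, $\bar{\bm T}=n_1^{-1}\sum\bm T_j$ and $\bm T^0=E\bar{\bm T}$. With $\bm\beta=(\beta_0,\bm\beta_1')'$, every $E\bm T_j$ belongs to the linear space of symmetric matrices that satisfy
\[
\bm T_{12}=\bm T_{11}\bm\beta,\qquad T_{22}=\bm\beta'\bm T_{11}\bm\beta+T_{00}\sigma_b^2 .
\]
On this space $\mathcal E=\om$ wherever $\mathcal E$ is defined. Also, $\mathcal E$ is unchanged when its argument is multiplied by a positive number.

By A.2--A.4 there is a constant $c_2>0$ such that, within distance $3c_2$ of $\bm T^0$, the map $\mathcal E$ has bounded derivatives up to order three and takes values in the interior of $\Omega^+$. The $\bm T_j$ are independent with uniformly bounded moments of each order, so $E|\bar{\bm T}-\bm T^0|^q=O(n^{-q/2})$ for every $q\ge1$. The event
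\[
\mathcal A=\{|\bar{\bm T}-\bm T^0|\le c_2,\ \max_j|\bm T_j|\le c_2n_1\}
\]
therefore fails with probability smaller than every power of $1/n$. Since $|J|\le n$ and $\hat{\om}$ is bounded, the complement of $\mathcal A$ is negligible in all expectations below. The bound on $E|\hat{\om}-\om|^2$ follows.

Let $\Phi(\bm T,\bm T^*)=f\{\mathcal E(\bm T),\mathcal E(\bm T^*)\}$. Let $\mathcal H[\cdot]$ be the quadratic form given by its Hessian in the first argument at $(\bm T^0,\bm T^0)$. Taylor expansion of $\Phi(\bar{\bm T},\bm T^0)$ gives
\begin{align}\label{taylor1}
Ef(\hat{\om},\om)=\frac1{2n_1^2}\sum E\,\mathcal H[\bm T_j-E\bm T_j]+O(n^{-3/2}).
\end{align}
On $\mathcal A$, $J=\sum\Phi(\bar{\bm T}-\bm T_j/n_1,\bar{\bm T})$. Expand each term in its first argument about $\bar{\bm T}$. The constant terms are zero. The linear terms add up to a derivative in the direction $-\bar{\bm T}$, which is zero by scale invariance. Thus, on $\mathcal A$,
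\begin{align}\label{taylor2}
J=\frac1{2n_1^2}\sum\mathcal H[\bm T_j]+O\Big(n^{-2}|\bar{\bm T}-\bm T^0|\sum|\bm T_j|^2+n^{-3}\sum|\bm T_j|^3\Big).
\end{align}
In $L^2$, the main term is $O(n^{-1})$ and the remainder is $O(n^{-3/2})$. Finally, $\Phi(\bm T^0+a\,E\bm T_j,\bm T^0)=f(\om,\om)=0$ for all small $a$. Hence $\mathcal H[E\bm T_j]=0$ and $E\,\mathcal H[\bm T_j]=E\,\mathcal H[\bm T_j-E\bm T_j]$. Comparison of (\ref{taylor1}) and (\ref{taylor2}) finishes the proof. \hfill$\square$

\medskip
We now prove Theorem 3. The pairs $(\om^*,\bm\Psi_i)$ allowed by A.1 and A.4, with $\om^*\in\Omega^+$, lie in a compact set. All coefficients in Section 2.1 are smooth on a neighborhood of that set. They are therefore Lipschitz in $\om^*$ and have bounded derivatives, uniformly in $i$.

Fix $\om^*\in\Omega^+$, and take expectations under the true parameters. We have $\tilde\theta_i(\om^*)-\theta_i=e_i-\lambda_i(\om^*)v_i(\om^*)$ and $E\{e_iv_i(\om^*)\}=\lambda_i(\om^*)\tau_i(\om^*)$. Also,
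\[
Ev_i(\om^*)^2=\tau_i(\om^*)+\sigma_b^2-\sigma_b^{*2}+\{\beta_0-\beta_0^*+(\bm\beta_1-\bm\beta_1^*)'\bm x_i\}^2 .
\]
Therefore
\begin{align}\label{exact}
E\{\theta_i^*(\om^*)-\theta_i\}^2=M_{1i}(\om^*)+Ef_i(\om^*,\om)+\chi(\om^*),
\end{align}
where
\[
\chi(\om^*)=E\Big[2\sqrt{\Delta_i(\om^*)}\,\{\tilde\theta_i(\om^*)-\theta_i\}\,g_N\{Z_i(\om^*)\}+\Delta_i(\om^*)\,g_N\{Z_i(\om^*)\}^2\Big].
\]

The variable $Z_i(\om^*)$ is affine in $(\bm W_i,Y_i)$ and has variance one under $\om^*$. The covariance matrices of $(\bm W_i,Y_i)$ under $\om$ and $\om^*$ both have eigenvalues in $[c,C]$, so its true variance lies in $[c,C]$. Conditioning on $Z_i(\om^*)$ gives $\chi=\int(g_Nk_1+g_N^2k_2)\,dz$. Here $k_1$ and $k_2$ are affine functions of $z$ times the normal density of $Z_i(\om^*)$, with coefficients, mean and variance that are smooth in $\om^*$. Differentiation under the integral shows that $\chi$ and its derivatives up to order three are $O(\|g_N\|_\infty)=O(N^{-1/4})$. Lemma 4, applied to differences of $\chi$, gives
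\[
E\chi(\hat{\om})=\chi(\om)+o(n^{-1}).
\]

By (\ref{rep}), Stein's identity and Lemma 3, $\chi(\om)=-G_N\Delta_i+O(C^N/\sqrt{N!})$. Write $l_n=\log\log n$. Under (\ref{choiceN}), $\log N=l_n+O(\log l_n)$, and so
\[
\log(\sqrt{N!}/C^N)\ge\gamma(1+l_n^{-1/2})\{1-O(l_n^{-1}\log l_n)\}\log n .
\]
Hence $C^N/\sqrt{N!}=o(n^{-\gamma})$. Since $\hat{\om}$ is independent of $(b_i,e_i,\bm u_i)$, we may use (\ref{exact}) conditionally on $\hat{\om}$. As $\gamma\le1$, this gives
\begin{align}\label{Rexp}
R=EM_{1i}(\hat{\om})+Ef_i(\hat{\om},\om)-G_N\Delta_i+o(n^{-\gamma}).
\end{align}

Apply Lemma 4 to $f_i$ conditionally on $\bm W_i$, with $L=C(1+|\bm W_i|^2)$. The sum in (\ref{mspehat}) then has second moment $O(n^{-2})$ and expectation $Ef_i(\hat{\om},\om)+O(n^{-3/2})$, and $Ef_i(\hat{\om},\om)=O(n^{-1})$. By the same lemma, $M_{1i}(\hat{\om})$ and $\Delta_i(\hat{\om})$ have bias and variance $O(n^{-1})$. Since $G_N\to0$, comparison of (\ref{mspehat}) with (\ref{Rexp}) gives $E\hat R-R=o(n^{-\gamma})$ and $\Var(\hat R)=O(n^{-1})$. Equation (\ref{Rexp}) also gives $M_{1i}-R=G_N\Delta_i+O(n^{-\gamma})$, where
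\[
G_N\sim\frac{\pi^2}{2N}\sim\frac{\pi^2}{4\gamma}\frac{\log\log n}{\log n}.
\]
When $g_N$ and $G_N$ are replaced by zero, $\chi=0$ and (\ref{Rexp}) holds with no remainder. This gives the final statement and completes the proof of Theorem 3.

\subsection*{Proof of Theorem 4}

Put $\Lambda=(\log n)/m$, so that $r_{n,m}=\min\{1,\Lambda^{-1}\log(2+\Lambda)\}\ge c/\log n$.

\medskip\noindent
\emph{Part (a).} If $\Lambda$ is below a constant, the result follows from $\bar M_1-R\le\bar\Delta\le c_0$. For large $\Lambda$, apply (\ref{finite}) with $\eta=s=A_0n^{-1/2}$ and with $k$ the largest even integer not exceeding $\Lambda/(5\log\Lambda)$. Then $(Ck)^{km}\le\exp(m\Lambda/4)=n^{1/4}$. The gain is at most $C/k+2A_0n^{-1/4}\le C(1+A_0)r_{n,m}$.

\medskip\noindent
\emph{Part (b).} We shrink the $Z_i$ linearly and then use the residuals $v_i$ to make the average MSPE nearly constant. For constants $q_0\ge9K_1^2$ and $0<c_3\le1$, chosen below, redefine
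\[
q=q_0/r_{n,m},\qquad N=\lceil qm\rceil,\qquad \epsilon=c_3/q,
\]
\[
V(\bm z)=\max\{0,\ \epsilon c_0|\bm z|^2/m-\Delta_-/2\},\qquad w=\Pi_NV .
\]

\emph{Step 1: the choice of $c_3$.} We have $m\le N\le2qm$ and $0\le V\le c_0|\bm z|^2/m$. The function $V$ vanishes on $|\bm z|^2\le\ell^2:=N\Delta_-/(4c_0c_3)$. With $\exp(2\zeta)=2$, (\ref{mehler}) gives $\mathcal K_N(\bm z)\le2^N\exp(-|\bm z|^2/3)$. By (\ref{wbound}), $\|w\|_2\le C^N\exp(-\ell^2/12)$.

The equation $(-\nabla^2+|\bm z|^2)h_{\bm j}=(2|\bm j|+m)h_{\bm j}$ gives $\|\nabla w\|_2^2\le(2N+m)\|w\|_2^2$. Each partial derivative of $w$ is in the span of the $h_{\bm j}$ with $|\bm j|\le N+1$, so $|\nabla w|^2\le\mathcal K_{N+1}\|\nabla w\|_2^2$. Consequently,
\begin{align}\label{wsmall}
|w|+\sqrt m\,|\nabla w|\le C^N\exp(-\ell^2/12)\le\Delta_-/4
\end{align}
when $c_3$ is small enough. The constant $C$ here does not depend on $c_3$ or $q_0$.

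\emph{Step 2: the choice of $q_0$.} We have
\[
\log\{q/(3K_1^2)\}\ge1+\log(1/r_{n,m})\ge c\log(2+\Lambda),\qquad q\ge q_0\Lambda/\log(2+\Lambda).
\]
Choose $q_0$ so large that $q\log\{q/(3K_1^2)\}\ge\Lambda$ for all $\Lambda$. Since $|\bm t|^2\le K_1^2m$ and $j!\ge(j/3)^j$,
\[
\sum_{j>N}|\bm t|^{2j}/j!\le\sum_{j>N}(3K_1^2/q)^j\le(3K_1^2/q)^{N}\le\exp(-m\Lambda)=n^{-1}.
\]
Also $E_{\bm0}\{(V-w)(\bm Z)^2\}\le C$. By (\ref{flat}), $|E_{\bm t}(V-w)(\bm Z)|\le Cn^{-1/2}$.

\emph{Step 3: known $\om$.} Define
\[
\nu=\Delta_-+V(\bm Z)-w(\bm Z)-\frac\epsilon m\sum_{i\in S}\Delta_iZ_i^2,\qquad
\theta_i^\dagger(\om)=\tilde\theta_i-\epsilon\sqrt{\Delta_i}\,Z_i+\sqrt{\epsilon\nu}\,\frac{v_i}{\sqrt{\tau_i}} .
\]
By (\ref{wsmall}) and $\Delta_i\le c_0$, we have $\nu\ge\Delta_-/4$. At the true $\om$, $v_i/\sqrt{\tau_i}$ is standard normal and independent of $\bm Z$. By (\ref{decomp}) and Step 2, the average MSPE of these predictors is
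\begin{align}\label{group}
\bar M_1-2\epsilon\bar\Delta+\frac{\epsilon^2}m\sum_{i\in S}\Delta_iEZ_i^2+\epsilon E\nu
=\bar M_1-\epsilon(2\bar\Delta-\Delta_-)+O(n^{-1/2}).
\end{align}

\emph{Step 4: estimated $\om$.} Let $\hat\theta_i=\theta_i^\dagger(\hat{\om})$ and
\[
\hat R=\bar M_1(\hat{\om})-\epsilon\{2\bar\Delta(\hat{\om})-\Delta_-\}.
\]
Put $\Xi=m^{-1}\sum_{i\in S}|\bm D_i|^2\ge1$. The variables $\tilde\theta_i$, $Z_i$ and $v_i/\sqrt{\tau_i}$ are linear in $\bm D_i$, with coefficients that are bounded and Lipschitz on $\Omega^+$. By (\ref{wsmall}), $\nu$ takes values in $[\Delta_-/4,C\Xi]$ and is Lipschitz on $\Omega^+$ with constant $C\Xi$. Hence
\[
\frac1m\sum_{i\in S}\{\theta_i^\dagger(\hat{\om})-\theta_i^\dagger(\om)\}^2\le C\,\Xi^3|\hat{\om}-\om|^2 .
\]
The variable $\Xi$ is independent of $\hat{\om}$ and $E\Xi^3\le C$, so the right side has expectation $O(n^{-1})$ by Lemma 4. By the Cauchy-Schwarz inequality, $R$ differs from (\ref{group}) by $O(n^{-1/2})$. Since $\bar M_1$ and $\bar\Delta$ are Lipschitz, $E(\hat R-R)^2\le C/n$. Finally,
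\[
\bar M_1-R\ge\epsilon\Delta_--Cn^{-1/2}\ge c\,r_{n,m}
\]
for $n\ge C$. This completes the proof of Theorem 4.

\end{document}
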